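# GENERIC UNIQUENESS AND THE PRICE OF ATTENTION IN FOKKER–PLANCK ENSEMBLE OPTIMAL CONTROL PROBLEMS WITH SMALL ATTENTION WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble optimal control problems for a uniformly parabolic Fokker–Planck equation with box-constrained feedback controls are considered in any dimension. The objective contains a quadratic control cost of weight $\nu\ge0$ and Brockett's attention cost of weight $\gamma>0$, either as an $H^1$-norm or averaged over the ensemble. The domain and coefficients are smooth, the diffusion is independent of time, the initial density is positive, the running cost is $C^1$, and the terminal cost is $C^3$ and compatible with the boundary condition. The first-order optimality system is proved to have exactly one solution if $\gamma\le\gamma_0\min\{1,\nu^3\}$. For an open dense set of running costs, the same holds for all small $\gamma$ and all $\nu\ge0$. This solution is the global minimizer, satisfies the second-order sufficient condition, and attracts every policy iteration. For these running costs and $\nu=0$, the least loss of performance under an attention budget $A_0\to\infty$ is $(\frac{144}{125}S^3+o(1))A_0^{-2}$, where $S$ is an explicit integral over the switching surfaces. For the $H^1$-cost, an example shows that genericity cannot be dropped and that the exponent 3 is optimal over $C^1$-bounded sets of costs.

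**Mathematics Subject Classification.** 35Q84, 35Q93, 49J40, 49K20.

**Keywords and phrases:** Fokker–Planck equation, ensemble control, minimum attention control, uniqueness, second-order conditions, policy iteration.

## 1. Introduction

This paper studies the optimal control of an ensemble of diffusions by feedback laws whose variation in time and space has a price. R.W. Brockett [5, 6] called this variation *attention*, measured it by a Dirichlet integral, and proposed to weigh it against performance. His proposal raises two questions. Does the resulting nonconvex problem single out one feedback law, which can be found from the optimality system? And how much performance does a given amount of attention buy?

Körner and Borzì [18] developed the local theory of this problem for the Fokker–Planck (FP) equation. In dimension at most three, they proved existence of optimal controls and showed that a stationary control is a local minimizer if the second derivative of the cost is positive on the critical cone. As in [2, 8], this positivity is a hypothesis. For the averaged attention cost they also assume a uniform lower bound on the density.

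Uniqueness is known for some ensemble problems without an attention term. Under control constraints, the results in [3, 12] require a large regularization weight or small data. Minimum attention problems with affine feedback or linear Gaussian dynamics are treated in [20, 25]. The global convergence results for policy methods in [17, 27] concern costs that depend pointwise on the control. The same is true of the theory of $L^2$-regularization of bang-bang controls [9, 26] and of the genericity results in [11]. To our knowledge, neither question has been answered for general feedback laws with a small attention weight.

We consider a reflected diffusion in a bounded domain $\Omega\subset\mathbb R^n$, with diffusion matrix $a$ and drift $B[u]=b+Mu$, where $u(t,x)\in[-1,1]^m$. Its probability density function (PDF) $p=G(u)$ solves

$$\partial_tp=\operatorname{div}\big(\operatorname{div}(ap)-B[u]p\big),\qquad \big(\operatorname{div}(ap)-B[u]p\big)\cdot\hat n=0\ \text{ on }\partial\Omega,\qquad p(0)=p_0 \tag{1.1}$$

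in $\Omega_T=\,]0,T[\,\times\Omega$. With $\mathrm D=(\partial_t,\nabla)$, the reduced cost functional is

$$\hat J(u)=\int_{\Omega_T}\mathcal R[u]\,p+\int_\Omega\mathcal T\,p(T)+\frac\gamma2A(u), \tag{1.2}$$

where

$$\mathcal R[u]=\alpha\cdot u+\beta+\frac\nu2|u|^2,\qquad A(u)=\int_{\Omega_T}p^\kappa\big(|\mathrm Du|^2+(1-\kappa)|u|^2\big),\qquad\kappa\in\{0,1\}.$$

The choice $\kappa=\nu=0$ gives the functional (1.5) of [18]. The choice $\kappa=1$ gives Brockett's averaged functional, (8.1) of [18].

We answer both questions for small $\gamma$, under the assumptions listed below. We call the data *regular* if the switching function of the problem with $\gamma=\nu=0$ has only nondegenerate zeros. This holds for an open dense set of $\alpha\in C^1$ (Theorem 3.3).

Suppose that $\gamma\le\gamma_0\min\{1,\nu^3\}$, or that the data are regular and $\gamma\le\gamma_0$. Then the optimality system has exactly one solution, and an undamped policy iteration converges to it from every admissible control (Theorem 5.1). The cost grows quadratically away from this control on the whole admissible set, and the second-order hypothesis of [18] holds (Theorem 6.1).

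For regular data and $\nu=0$, let $V_0$ be the optimal value without attention cost. We prove

$$\min\hat J=V_0+\frac{3^{5/3}}5\,S\,\gamma^{2/3}+o(\gamma^{2/3}),$$

where $S$ is the surface integral (7.2). This determines Brockett's trade-off to leading order: along the Pareto frontier, the loss of performance times the square of the attention tends to $\frac{144}{125}S^3$ (Theorem 7.1).

Finally, for $\kappa=0$ we give smooth data with a continuum of global minimizers for every small $\gamma$. We also give a $C^1$-bounded family of data for which uniqueness fails at $\gamma=C\nu^3$ (Theorem 8.1).

The difficulty is that the attention term rules out dynamic programming, while its weight is too small to make $\hat J$ convex. We show that every stationary control satisfies the pointwise Bellman condition up to an error of order $\gamma^{1/3}$. The indefinite part of the cost is then of that order and is confined to a neighbourhood of the set where the control is not saturated. For regular data and $\nu=0$ this set is a thin layer. A Poincaré inequality across the layer gives coercivity of the same order $\gamma^{1/3}$, and parabolic smoothing supplies an additional small factor.

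Section 2 collects linear estimates and an exact increment formula. Section 3 treats the Bellman equation and genericity, and Section 4 the obstacle problem contained in the optimality system. Uniqueness is proved in Section 5 and the second-order results in Section 6. Section 7 establishes the trade-off, Section 8 presents the example, and Section 9 concludes.

### Notation and general assumptions

Let $n,m\ge1$ and let $\Omega$ be a bounded domain with smooth boundary. We assume that

- $a\in C^\infty(\overline\Omega)^{n\times n}$ is symmetric and positive definite, and $b$, $M$ are smooth on $\overline{\Omega_T}$;
- $p_0\in C^1(\overline\Omega)$ is a PDF with $\min p_0>0$;
- $\alpha\in C^1(\overline{\Omega_T})^m$ and $\beta\in C^1(\overline{\Omega_T})$;
- $\mathcal T\in C^3(\overline\Omega)$ and $a\nabla\mathcal T\cdot\hat n=0$ on $\partial\Omega$.

These assumptions are stronger than those of [18], except that the dimension is arbitrary. The admissible sets are

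$$U_{\rm ad}=L^\infty(\Omega_T;[-1,1]^m),\qquad U^H_{\rm ad}=U_{\rm ad}\cap H^1(\Omega_T)^m.$$

Testing (1.1) with $\mathcal T$ shows that $\hat J$ changes only by a constant if $(\alpha,\beta,\mathcal T)$ is replaced by $(\alpha+M^\top\nabla\mathcal T,\ \beta+a:\nabla^2\mathcal T+b\cdot\nabla\mathcal T,\ 0)$. We therefore take $\mathcal T=0$.

We write $y=(t,x)$ and $\mathbb B_R(y)=\{y'\in\Omega_T:|y'-y|<R\}$. Integrals and the norms $\|\cdot\|_s$ are over $\Omega_T$ unless stated otherwise. We fix $r>n+2$, with conjugate exponent $r'$, and set

$$\varepsilon:=\gamma^{1/3}.$$

Positive constants $c,C$ may depend on the data, but never on $\gamma$, $\nu$ or the controls. They depend on $\alpha$ only through a bound for $\|\alpha\|_{C^1}$, except where the data are assumed regular.

## 2. Analysis of the Fokker–Planck and adjoint problems

In this section, we recall the linear theory and formulate the optimality system. For $B\in L^\infty(\Omega_T)^n$, consider the forward problem

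$$\langle\dot z,\phi\rangle+\int_\Omega\big(\operatorname{div}(az)-Bz\big)\cdot\nabla\phi=\int_\Omega g\cdot\nabla\phi\quad\text{for }\phi\in H^1(\Omega),\qquad z(0)=z_0, \tag{2.1}$$

and the backward problem

$$\partial_t\zeta+a:\nabla^2\zeta+B\cdot\nabla\zeta=-f,\qquad a\nabla\zeta\cdot\hat n=0\ \text{ on }\partial\Omega,\qquad\zeta(T)=0. \tag{2.2}$$

We use the following classical results. The constants and the exponent $\theta\in\,]0,1[$ depend on $B$ only through a bound for $\|B\|_\infty$.

**(P1)** Problem (2.1) has a unique weak solution, and

$$\|z\|_{2+4/n}\le C\big(\|z_0\|_{L^2(\Omega)}+\|g\|_2\big),\qquad\|z\|_{C^\theta(\overline{\Omega_T})}\le C\big(\|z_0\|_{C^1}+\|g\|_r\big).$$

See [19, Ch. III] and [22, Ch. VI].

**(P2)** For $f\in L^s$ with $1<s<\infty$, problem (2.2) has a unique solution in $W^{2,1}_s$, of norm at most $C\|f\|_s$. If $s<n+2$, this bounds $\nabla\zeta$ in $L^{s^*}$, where $1/s^*=1/s-1/(n+2)$; in particular $2^*=2+4/n$. If $s>n+2$, it bounds $\nabla\zeta$ in a Hölder space. If $B=0$, a Hölder norm of $f$ bounds a Hölder norm of $\nabla^2\zeta$. See [10] and [19, Chs. II, IV].

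**(P3)** The semigroup $P_t$ of $a:\nabla^2$ with the boundary condition in (2.2) has a kernel that is smooth for $t>0$. For $t\le T$, its gradient is bounded by $Ct^{-(n+1)/2}e^{-c|x-x'|^2/t}$; see [13]. Since $P_t1=1$, it follows that $\|\nabla P_tf\|_\infty\le C\|\nabla f\|_\infty$.

For $\lambda>0$, put $\|f\|_{(\lambda)}=\|e^{-\lambda(T-t)}f\|_\infty$. The function $\zeta(t)$ depends only on the values of $f$ at later times. Hence (P2) gives $\|\nabla\zeta(t)\|_\infty\le C\|f\|_{L^r(]t,T[\times\Omega)}$, and therefore

$$\|\nabla\zeta\|_{(\lambda)}\le C\lambda^{-1/r}\|f\|_{(\lambda)}, \tag{2.3}$$

with $C$ independent of $\lambda$.

We call $G(u)$ with $u\in U_{\rm ad}$ a *state*. The next lemma includes the lower bound that is assumed in (8.2) of [18].

**Lemma 2.1.** *The states are bounded in $C^\theta(\overline{\Omega_T})$ and satisfy $G(u)\ge c$. Moreover,*

$$\|G(w)-G(u)\|_{2+4/n}\le C\|w-u\|_2,\qquad\|G(w)-G(u)\|_\infty\le C\|w-u\|_r. \tag{2.4}$$

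*Proof.* The Hölder bound is (P1). The difference $G(w)-G(u)$ solves (2.1) with $B=B[u]$, $g=G(w)M(w-u)$ and $z_0=0$. This gives (2.4).

The state $p=G(u)$ is non-negative [18, Cor. 2.4]. For $\delta>0$, put

$$h=-\log(p+\delta),\qquad g=\frac p{p+\delta}\big(\operatorname{div}a-B[u]\big).$$

In the weak sense, with zero flux on the boundary,

$$\partial_th-\operatorname{div}(a\nabla h-g)=-\nabla h\cdot(a\nabla h-g)\le C.$$

By comparison $h\le z+Ct$, where $z$ solves (2.1) with this $g$, with $B=\operatorname{div}a$ and with $z_0=-\log\min p_0$. By (P1), $h\le C$ uniformly in $\delta$. □

Let $\mathcal K_uf:=M^\top\nabla\zeta$, where $\zeta$ solves (2.2) with $B=B[u]$. For $f\in L^2$, testing (2.1) with $\zeta$ gives

$$\int zf=\int_\Omega z_0\,\zeta(0)+\int g\cdot\nabla\zeta. \tag{2.5}$$

Together with (P1), this implies $\|\mathcal K_uf\|_{r'}\le C\|f\|_1$. Thus $\mathcal K_u$ extends to $L^1$, and

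$$\int\big(G(w)-G(u)\big)f=\int G(w)\,(w-u)\cdot\mathcal K_uf,\qquad f\in L^1(\Omega_T). \tag{2.6}$$

For $u\in U^H_{\rm ad}$, we define the averaged part of the cost and the *switching function* by

$$\ell[u]=\mathcal R[u]+\frac{\kappa\gamma}2|\mathrm Du|^2,\qquad\psi_u=\alpha+\mathcal K_u\ell[u].$$

For a state $p$ and $\varphi\in L^1(\Omega_T)^m$, we introduce

$$\mathcal Q_p(w)=\nu\int p|w|^2+\gamma\int p^\kappa\big(|\mathrm Dw|^2+(1-\kappa)|w|^2\big),\qquad I(w;p,\varphi)=\int p\,\varphi\cdot w+\frac12\mathcal Q_p(w).$$

The functional $I$ is convex in $w$ and attains its minimum on $U^H_{\rm ad}$. We write $I'$ for its derivative in $w$. The following identity is a version of the performance difference formula [16]; see [4] for the FP setting.

**Lemma 2.2.** *Let $u,w\in U^H_{\rm ad}$, $v=w-u$ and $p=G(w)$. Then*

$$\hat J(w)-\hat J(u)=I'(u;p,\psi_u)v+\tfrac12\mathcal Q_p(v). \tag{2.7}$$

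*In particular, $\hat J'(u)v=I'(u;G(u),\psi_u)v$.*

*Proof.* The left-hand side of (2.7) equals

$$\int p\big(\ell[w]-\ell[u]\big)+\int\big(p-G(u)\big)\ell[u]+\frac{(1-\kappa)\gamma}2\big(\|w\|^2_{H^1}-\|u\|^2_{H^1}\big).$$

By (2.6), this is $I(w;p,\psi_u)-I(u;p,\psi_u)$. For the derivative, replace $v$ by $sv$ and use (2.4). □

**Definition 2.3.** A control $u\in U^H_{\rm ad}$ is *stationary* if $\hat J'(u)(w-u)\ge0$ for all $w\in U^H_{\rm ad}$. A *policy iteration* is a sequence $(u^k)_{k\ge0}$ in $U^H_{\rm ad}$ such that each $u^{k+1}$ minimizes $I(\cdot\,;G(u^k),\psi_{u^k})$ on $U^H_{\rm ad}$.

The stationary controls are the solutions of the first-order optimality system. By convexity of $I$, they are exactly the constant policy iterations. One step of the iteration consists of a linear FP problem, a linear adjoint problem and $m$ scalar convex obstacle problems.

## 3. The Bellman equation and regular data

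In this section, we study the problem without attention cost. We need its switching function to be Lipschitz continuous in time as well as in space.

**Lemma 3.1.** *Let $h:\overline{\Omega_T}\times\mathbb R^n\to\mathbb R$ satisfy*

$$|h(y,0)|\le\Lambda,\qquad|h(y,\xi)-h(y',\xi')|\le\Lambda|\xi-\xi'|+\Lambda(1+|\xi|)|y-y'|.$$

*Then $\partial_tq+a:\nabla^2q+h(y,\nabla q)=0$, with the boundary and terminal conditions of (2.2), has a unique solution $q\in W^{2,1}_r$. On $\overline{\Omega_T}$, $\nabla q$ is Lipschitz continuous and $\nabla^2q$ is Hölder continuous. For $\tau>0$, $\partial_t\nabla q$ is Hölder continuous on $[0,T-\tau]\times\overline\Omega$. The corresponding bounds depend on $h$ only through $\Lambda$.*

*Proof.* Existence, uniqueness and a bound for $\nabla q$ follow from (2.3) and the contraction principle. Put $f=h(\cdot,\nabla q)$. By (P2), first $f$ and then $\nabla^2q$ are Hölder continuous. Thus $f$ is Lipschitz continuous in $x$. Duhamel's formula and (P3) now give $\|q(t)\|_{W^{1,\infty}(\Omega)}\le C(T-t)$.

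For $t>\delta$, let $q_\delta(t)=(q(t)-q(t-\delta))/\delta$. This function satisfies the equation and boundary condition in (2.2), with drift and source bounded uniformly in $\delta$. Also $\|q_\delta(T)\|_{W^{1,\infty}(\Omega)}\le C$.

By (P3), the gradient of $P_{T-t}q_\delta(T)$ is uniformly bounded, and uniformly smooth for $t\le T-\tau$. The difference $q_\delta-P_{T-t}q_\delta(T)$ solves (2.2) with a bounded source, so its gradient is uniformly Hölder continuous. Letting $\delta\to0$ proves the assertions on $\partial_t\nabla q$. □

Define

$$H_\nu(\xi)=\min_{w\in[-1,1]^m}\Big(\xi\cdot w+\frac\nu2|w|^2\Big).$$

This function vanishes at $0$ and is Lipschitz continuous uniformly in $\nu\ge0$. Let $q^\nu$ solve the Bellman equation

$$\partial_tq+a:\nabla^2q+b\cdot\nabla q+\beta+H_\nu(\alpha+M^\top\nabla q)=0 \tag{3.1}$$

with the boundary and terminal conditions of (2.2), and put $\Psi^\nu=\alpha+M^\top\nabla q^\nu$. Lemma 3.1, estimate (2.3) and the inequality $|H_\nu-H_0|\le m\nu/2$ give

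$$\|\Psi^\nu\|_{W^{1,\infty}(\Omega_T)}\le C,\qquad\|\Psi^\nu-\Psi^0\|_\infty\le C\nu. \tag{3.2}$$

For $w\in U_{\rm ad}$, consider the residual

$$\rho[w]=\Psi^\nu\cdot w+\frac\nu2|w|^2-H_\nu(\Psi^\nu)\ge0.$$

The function $q^\nu$ solves (2.2) with $B=B[w]$ and $f=\mathcal R[w]-\rho[w]$. By (2.5) and the definition of $\psi_w$, we obtain

$$\int\mathcal R[w]\,G(w)=\int_\Omega p_0\,q^\nu(0)+\int\rho[w]\,G(w),\qquad w\in U_{\rm ad}, \tag{3.3}$$

$$\psi_w-\Psi^\nu=\mathcal K_w\Big(\rho[w]+\frac{\kappa\gamma}2|\mathrm Dw|^2\Big),\qquad w\in U^H_{\rm ad}. \tag{3.4}$$

**Definition 3.2.** The data are *regular* if, for every $i$ and every zero $(t,x)\in\overline{\Omega_T}$ of $\Psi^0_i$, we have $\mathrm D\Psi^0_i(t,x)\ne0$ if $t<T$, and $\nabla\Psi^0_i(t,x)\ne0$ if $t=T$.

This condition does not involve $\gamma$, $\nu$, $\kappa$ or $p_0$.

**Theorem 3.3.** *Fix all data other than $\alpha$. The set of $\alpha$ for which the data are regular is open and dense in $C^1(\overline{\Omega_T})^m$.*

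*Proof.* Write $\Psi=\Psi^0$.

*Step 1: Openness.* Regularity means that, for some $\tau>0$ and all $i$, the function $|\Psi_i|+|\nabla\Psi_i|$ is positive for $t\ge T-\tau$ and the function $|\Psi_i|+|\mathrm D\Psi_i|$ is positive for $t\le T-\tau$. By (2.3), $\nabla q^0$ depends continuously on $\alpha$ in the supremum norm. By the equicontinuity in Lemma 3.1, so do $\nabla^2q^0$ and, for $t\le T-\tau$, $\partial_t\nabla q^0$. Both positivity conditions are imposed on compact sets, so they are open.

*Step 2: Density.* We perturb the switching function and then recover $\alpha$ from it. Since $\Psi(T)=\alpha(T)$, smoothing and Sard's theorem allow us to assume that $0$ is a regular value of each $\Psi_i(T,\cdot)$ on $\overline\Omega$. Then $|\Psi_i|+|\nabla\Psi_i|>0$ for $t\ge T-3\tau$, with some $\tau>0$.

Again by Sard's theorem, there are smooth functions $\varphi^j\to\Psi$ in $C^1([0,T-\tau]\times\overline\Omega)^m$ whose components have $0$ as a regular value. Let $\chi(t)$ be smooth, with $\chi=1$ for $t\le T-3\tau$ and $\chi=0$ for $t\ge T-2\tau$. Then $\eta^j=\chi(\varphi^j-\Psi)$ tends to $0$ in $C^1(\overline{\Omega_T})^m$. For large $j$, the function $\Psi+\eta^j$ satisfies the conditions of Definition 3.2.

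Let $\zeta^j$ solve (2.2) with $B=b$ and $f=H_0(\Psi+\eta^j)-H_0(\Psi)$. These sources are uniformly Lipschitz continuous, tend to $0$ uniformly, and vanish for $t\ge T-2\tau$. Hence $\zeta^j=0$ for such $t$, and (P2) and Lemma 3.1 give $\nabla\zeta^j\to0$ in $C^1(\overline{\Omega_T})^n$. Therefore

$$\alpha^j:=\alpha+\eta^j-M^\top\nabla\zeta^j\to\alpha\quad\text{in }C^1(\overline{\Omega_T})^m.$$

The function $q^0+\zeta^j$ solves (3.1) with $\nu=0$ and $\alpha^j$ in place of $\alpha$. Its switching function is $\Psi+\eta^j$. □

**Lemma 3.4.** *Let the data be regular and put $E_h=\{y\in\Omega_T:|\Psi^0_i(y)|<h\}$. Then the zero set of $\Psi^0_i$ has finite $\mathcal H^n$-measure, and $|E_h|\le Ch$ for all $h>0$. For $h\le c$ and $v\in H^1(\Omega_T)$,*

$$\int_{E_h}v^2\le C\int_{\Omega_T\setminus E_h}v^2+Ch^2\|\mathrm Dv\|_2^2. \tag{3.5}$$

*Proof.* Each zero in $\overline{\Omega_T}$ has a neighbourhood $O$, a unit vector $e$ and a number $s_0>0$ with the following property. For $y\in O\cap\Omega_T$ and $e'$ close to $e$, the segment $y+[0,s_0]e'$ lies in $\Omega_T$, and $\Psi^0_i$ is monotone on it with slope at least $c$ in modulus. For $t<T$, this holds because the strictly inward directions form a nonempty open cone. At $t=T$, choose such a direction in space and add a small negative time component, using that $\partial_t\Psi^0_i$ is bounded.

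It follows that the zero set lies locally in a Lipschitz graph. With $s=2h/c$, the sets $(O\cap E_h)+jse$, for integers $1\le j\le s_0/s$, are disjoint and lie in $\Omega_T\setminus E_h$. This gives $|O\cap E_h|\le Ch$. Comparing $v(y)$ with $v(y+se)$ gives (3.5) with $O\cap E_h$ on the left. Finitely many such $O$ cover $E_h$ when $h$ is small. For other $h$, the measure bound is trivial. □

## 4. A double obstacle problem

In this section, we prove a priori estimates for every policy iteration. The data need not be regular. We write $\Psi=\Psi^\nu$, assume $\varepsilon\le c$, and use the truncated maximal function

$$\mathcal M_RF(y)=\sup_{0<s\le R}s^{-n-1}\int_{\mathbb B_s(y)}|F|.$$

The following lemma adapts three known tools to our weight and boundary condition: the Lewy–Stampacchia inequality [21], pointwise interpolation [23], and nondegeneracy in the obstacle problem [7].

**Lemma 4.1.** *Let $p$ be a state, let $\varphi\in L^s(\Omega_T)^m$ with $s>1$, and let $w$ minimize $I(\cdot\,;p,\varphi)$ on $U^H_{\rm ad}$. Fix $i$ and put $f=p(\varphi_i+\nu w_i)+(1-\kappa)\gamma w_i$.*

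*a) There is a function $F$ with $|F|\le|f|$ such that $\gamma\int p^\kappa\,\mathrm Dw_i\cdot\mathrm D\phi=\int F\phi$ for all $\phi\in H^1\cap L^\infty(\Omega_T)$.*

*b) For almost every $y$ and all $R\le c$,*

$$|\mathrm Dw_i(y)|\le C\big(R^{-1}+R\gamma^{-1}\mathcal M_RF(y)\big).$$

*In particular, $w$ is Lipschitz continuous if $\varphi$ is bounded.*

*c) There is a constant $C_0$ with the following property. If $\varphi$ is bounded, $l\in[-1,1]$, $R\le c$, and $f\ge C_0\gamma R^{-2}$ almost everywhere on $\mathbb B_R(y)\cap\{w_i>l\}$, then $w_i(y)\le l$.*

*Proof.* a) Let $l\in[-1,1]$, $g=(w_i-l)_+$ and $0\le\phi\in H^1\cap L^\infty$. Use the competitor $w_i-\min\{g,\delta\phi\}$ in the variational inequality for $w_i$. Discard the non-negative term $\gamma\int_{\{g\le\delta\phi\}}p^\kappa|\mathrm Dg|^2$, divide by $\delta$ and let $\delta\to0$. The result is

$$\gamma\int p^\kappa\,\mathrm Dg\cdot\mathrm D\phi\le-\int_{\{w_i>l\}}f\phi. \tag{4.1}$$

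Take $l=-1$, and apply the same argument to $-w_i$. This gives $|\gamma\int p^\kappa\,\mathrm Dw_i\cdot\mathrm D\phi|\le\int|f||\phi|$ for all $\phi\in H^1\cap L^\infty$, which proves a).

b) Near $\partial\Omega$, use coordinates in which one variable is the distance to $\partial\Omega$. The operator in a) then has no mixed terms involving this variable or $t$. Even reflection in this variable, and across $t=0$ and $t=T$, therefore gives an interior equation in divergence form. By Lemma 2.1, its coefficients are uniformly elliptic and uniformly Hölder continuous.

Take a ball of radius $cR$ whose concentric half contains $y$. On this ball, write $w_i$ as the sum of a Green potential and the solution $h$ of the homogeneous equation with the same boundary values. Then $|h|\le1$, so $|\mathrm Dh(y)|\le C/R$ by the Schauder estimate. The gradient of the Green function is bounded by $C|y-y'|^{-n}$ [14, Thm. 3.3]; if $n=1$, add a dummy variable before applying this result. Summation over dyadic annuli bounds the gradient of the potential by $CR\gamma^{-1}\mathcal M_RF(y)$. A countable family of balls suffices, so the exceptional set is independent of $R$.

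c) Put $\mu=C_0\gamma R^{-2}$ and $g^*(s)=\sup_{\mathbb B_s(y)}g$. For $s\le R$, test (4.1) with $\chi^2g$, where $\chi$ is a cutoff between $\mathbb B_{s/2}(y)$ and $\mathbb B_s(y)$. This yields

$$\mu\int_{\mathbb B_{s/2}(y)}g\le C\gamma s^{n-1}g^*(s)^2.$$

By (4.1), $g$ is also a subsolution in $\mathbb B_R(y)$. After reflection, the local maximum principle [15, Thm. 4.1] gives $g^*(s/4)\le Cs^{-n-1}\int_{\mathbb B_{s/2}(y)}g$. Hence

$$g^*(s/4)\le C_1\gamma\mu^{-1}s^{-2}g^*(s)^2.$$

With $s_j=4^{-j}R$, the numbers $d_j=16C_1\gamma\mu^{-1}s_j^{-2}g^*(s_j)$ satisfy $d_{j+1}\le d_j^2$ and $d_0\le32C_1/C_0$. For $C_0=32C_1$, all $d_j$ are at most $1$. Thus $g(y)=0$. □

**Lemma 4.2.** *In Lemma 4.1, let $\varphi$ be bounded and put $\delta(y)=\|\varphi-\Psi\|_{L^\infty(\mathbb B_{2\varepsilon}(y))}$. There is a constant $C_2$ such that, on $\mathbb B_\varepsilon(y)$,*

$$\Psi_i+\nu w_i\le\delta(y)+C_2\varepsilon\ \text{ where }w_i>-1,\qquad\Psi_i+\nu w_i\ge-\delta(y)-C_2\varepsilon\ \text{ where }w_i<1. \tag{4.2}$$

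*Moreover, almost everywhere,*

$$\rho[w]+\gamma|\mathrm Dw|^2\le C(\delta+\varepsilon). \tag{4.3}$$

*Proof.* Suppose that the first inequality in (4.2) fails at $y'\in\mathbb B_\varepsilon(y)$. Choose $l\in\,]-1,w_i(y')[$ with $\Psi_i(y')+\nu l>\delta(y)+C_2\varepsilon$. By (3.2),

$$\varphi_i+\nu w_i\ge(C_2-C)\varepsilon\quad\text{on }\mathbb B_\varepsilon(y')\cap\{w_i>l\}.$$

If $C_2$ is large, then $f\ge C_0\varepsilon=C_0\gamma\varepsilon^{-2}$ on this set. Lemma 4.1 c) gives $w_i(y')\le l$, a contradiction. The second inequality is symmetric.

Let $w^*$ be a minimizer in the definition of $H_\nu(\Psi)$. Convexity gives $\rho[w]\le(\Psi+\nu w)\cdot(w-w^*)$. By (4.2), this is at most $2m(\delta+C_2\varepsilon)$.

On the open subset of $\mathbb B_\varepsilon(y)$ where $|\Psi_i+\nu w_i|>\delta(y)+C_2\varepsilon$, the function $w_i$ is locally constant, so $F=0$. On the rest of this ball, $|F|\le|f|\le C(\delta(y)+\varepsilon)$. Lemma 4.1 b) with $R=(\gamma/(\delta(y)+\varepsilon))^{1/2}\le\varepsilon$ completes the proof. □

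The bound (4.3) is linear in $\delta$ and local in time. This allows us to close the estimates without any smallness assumption on the starting control.

**Theorem 4.3.** *There are constants $K\ge1$ and $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$, every policy iteration eventually stays in the set $U_\varepsilon$ of those $u\in U^H_{\rm ad}$ which satisfy*

$$\|\psi_u-\Psi\|_\infty\le K\varepsilon,\qquad\|\mathrm Du\|_\infty\le K/\varepsilon,$$

*and, for every $i$,*

$$\Psi_i+\nu u_i\le K\varepsilon\ \text{ where }u_i>-1,\qquad\Psi_i+\nu u_i\ge-K\varepsilon\ \text{ where }u_i<1.$$

*In particular, every stationary control belongs to $U_\varepsilon$.*

*Proof. Step 1: The functions $\psi_{u^k}$ are eventually bounded.* For $\kappa=0$ this is (P2). For $\kappa=1$, we start from $\psi_{u^0}\in L^{r'}$. Suppose that $\psi_{u^k}\in L^s$ with $1<s<\infty$. Optimizing $R$ in Lemma 4.1 b) gives

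$$\gamma|\mathrm Du^{k+1}_i|^2\le C(\gamma+\mathcal M_cF).$$

Thus $\ell[u^{k+1}]\in L^s$ by the maximal theorem. By (P2), $\psi_{u^{k+1}}$ lies in $L^{s^*}$ if $s<n+2$ and is bounded if $s>n+2$. If $s=n+2$, we decrease $s$ slightly. Finitely many steps suffice.

*Step 2: A uniform bound.* Put $d_k=\|\psi_{u^k}-\Psi\|_{(\lambda)}$, which is finite for large $k$. In Lemma 4.2 with $\varphi=\psi_{u^k}$, we have $\|\delta\|_{(\lambda)}\le e^{2\lambda\varepsilon}d_k$. By (3.4), (4.3) and (2.3),

$$d_{k+1}\le C\lambda^{-1/r}\big(e^{2\lambda\varepsilon}d_k+\varepsilon\big).$$

Fix $\lambda$ with $C\lambda^{-1/r}\le1/6$, and take $\varepsilon_0\le1/(2\lambda)$. Then $d_{k+1}\le d_k/2+\varepsilon$, so eventually $d_k\le3\varepsilon$. The remaining bounds follow from Lemma 4.2. □

## 5. Uniqueness for the optimality system

In this section and the next, we assume one of the following conditions, where $\gamma_0>0$ is sufficiently small in terms of the data.

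**(C1)** $0<\gamma\le\gamma_0\min\{1,\nu^3\}$. In this case we put $\omega=(\gamma/\nu^3)^{1/6}$.

**(C2)** The data are regular, $0<\gamma\le\gamma_0$ and $\nu\ge0$. In this case we put $\omega=\gamma^{1/(3n+6)}$.

In (C1), $\gamma_0$ depends on $\alpha$ only through a bound for $\|\alpha\|_{C^1}$. In both cases, $\omega$ is small when $\gamma_0$ is small. We use the norm

$$\|v\|_*^2=(\nu+\varepsilon)\|v\|_2^2+\gamma\|\mathrm Dv\|_2^2.$$

**Theorem 5.1.** *Under (C1) or (C2), there is exactly one stationary control $\bar u$. It is Lipschitz continuous, and every policy iteration converges to it in $H^1(\Omega_T)^m$. For all sufficiently large $k$,*

$$\|u^{k+1}-\bar u\|_*\le C\omega\,\|u^k-\bar u\|_*,\qquad\text{where }C\omega\le\tfrac12.$$

*Proof. Step 1: Localization.* Define

$$Z_i=\{|\Psi_i|\le\nu+K\varepsilon\},\qquad N_i=\{|\Psi_i|<\nu+3K\varepsilon\},\qquad N=\bigcup_iN_i.$$

For $u,\tilde u\in U_\varepsilon$, we have

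$$u_i=-\operatorname{sgn}\Psi_i\ \text{ outside }Z_i,\qquad|(\psi_{\tilde u})_i+\nu u_i|\le4K\varepsilon\ \text{ on }N_i,\qquad\gamma|\mathrm Du|\le K\varepsilon^2\mathbf 1_N. \tag{5.1}$$

The first and third assertions follow directly from the definition of $U_\varepsilon$. For the second, $\Psi_i+\nu u_i\le K\varepsilon$ where $u_i>-1$, while $\Psi_i+\nu u_i=\Psi_i-\nu<3K\varepsilon$ at points of $N_i$ where $u_i=-1$. The lower bound is symmetric.

*Step 2: Two inequalities.* For every state $p$ and every $v\in H^1(\Omega_T)^m$,

$$\|v\|_*^2\le C\mathcal Q_p(v)+C\varepsilon\sum_i\int_{\Omega_T\setminus N_i}v_i^2. \tag{5.2}$$

This is immediate if $\nu\ge\varepsilon$, which covers (C1). If $\nu<\varepsilon$ and the data are regular, then $N_i\subset E_{C\varepsilon}$ by (3.2). In that case (5.2) follows from (3.5).

Next, we claim that

$$|N|^{1/(n+2)}\Big(\frac\varepsilon{\nu+\varepsilon}\Big)^{1/2}\le C\omega.$$

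Under (C1), use $|N|\le|\Omega_T|$. Under (C2), (3.2) and Lemma 3.4 give $|N|\le C(\nu+\varepsilon)$, and we use $1/(n+2)<1/2$.

Hölder's inequality gives $\|\xi\|_{L^2(N)}\le|N|^{1/(n+2)}\|\xi\|_{2+4/n}$. Also, $\varepsilon\|h\|_2+\varepsilon^2\|\mathrm Dh\|_2\le2\varepsilon^{1/2}\|h\|_*$ and $\|v\|_2\le(\nu+\varepsilon)^{-1/2}\|v\|_*$. We will use the Hölder bound together with the resulting estimate

$$|N|^{1/(n+2)}\,\|v\|_2\,\big(\varepsilon\|h\|_2+\varepsilon^2\|\mathrm Dh\|_2\big)\le C\omega\,\|v\|_*\|h\|_*. \tag{5.3}$$

*Step 3: Contraction.* Let $w$ and $\tilde w$ be obtained from $u$ and $\tilde u$ by one step of the iteration, and suppose that all four lie in $U_\varepsilon$. Put

$$v=u-\tilde u,\qquad h=w-\tilde w,\qquad p=G(u),\qquad\tilde p=G(\tilde u).$$

By (5.1), $v_i$ and $h_i$ vanish outside $Z_i$. Adding the variational inequalities for $w$ and $\tilde w$ gives

$$\mathcal Q_p(h)\le\int(\tilde p-p)\big[(\psi_{\tilde u}+\nu\tilde w)\cdot h+\kappa\gamma\,\mathrm D\tilde w\cdot\mathrm Dh\big]+\int p\,(\psi_{\tilde u}-\psi_u)\cdot h. \tag{5.4}$$

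Both integrands vanish outside $N$. By (2.4), (5.1) and (5.3), the first integral is at most $C\omega\|v\|_*\|h\|_*$.

Subtracting the two adjoint equations yields

$$\psi_u-\psi_{\tilde u}=\mathcal K_u\Big[\Big(\psi_{\tilde u}+\nu\frac{u+\tilde u}2\Big)\cdot v+\kappa\gamma\,\frac{\mathrm Du+\mathrm D\tilde u}2\cdot\mathrm Dv\Big]. \tag{5.5}$$

By (P2) and (5.1), $\|\psi_u-\psi_{\tilde u}\|_{2+4/n}\le C(\varepsilon\|v\|_2+\varepsilon^2\|\mathrm Dv\|_2)$. Hence (5.3), with $v$ and $h$ interchanged, gives the same bound for the second integral in (5.4). By (5.2), we conclude that

$$\|w-\tilde w\|_*\le C\omega\,\|u-\tilde u\|_*. \tag{5.6}$$

*Step 4: Convergence.* Choose $\gamma_0$ so that $C\omega\le1/2$. By Theorem 4.3 and (5.6), every policy iteration is a Cauchy sequence in $H^1$. Its limit $\bar u\in U^H_{\rm ad}$ satisfies $|\mathrm D\bar u|\le K/\varepsilon$.

By (2.4), $G(u^k)\to G(\bar u)$ uniformly. Identity (5.5) holds for all Lipschitz controls, so $\psi_{u^k}\to\psi_{\bar u}$ in $L^2$. Passing to the limit in the variational inequality shows that $\bar u$ is stationary.

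Every stationary control lies in $U_\varepsilon$. Thus (5.6) gives both uniqueness and the rate. □

## 6. Second-order analysis

In this section, we show that $\bar u$ is the global minimizer and verify the second-order hypothesis (A3.2) of [18]. As in that paper, the critical cone $C_{\bar u}$ consists of those $v$ in the $H^1$-closure of $\{s(u-\bar u):s>0,\ u\in U^H_{\rm ad}\}$ for which $\hat J'(\bar u)v=0$.

**Theorem 6.1.** *Under (C1) or (C2),*

$$\hat J(u)\ge\hat J(\bar u)+c\,\|u-\bar u\|_*^2\qquad\text{for all }u\in U^H_{\rm ad}, \tag{6.1}$$

*and $\hat J''(\bar u)v^2\ge c\,\|v\|_*^2$ for all $v\in C_{\bar u}$.*

*Proof. Step 1: Global growth.* Put $v=u-\bar u$, $\bar p=G(\bar u)$ and $\bar\psi=\psi_{\bar u}$. Choose Lipschitz functions $\chi_i$ with values in $[0,1]$, equal to $1$ where $|\Psi_i|\le\nu+2K\varepsilon$ and to $0$ outside $N_i$. Split $v=v'+v''$, where $v'_i=\chi_iv_i$. By (5.1), $\mathrm D\bar u\cdot\mathrm Dv''=0$ almost everywhere.

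Where $\chi_i<1$ and $\Psi_i>0$, we have $\bar u_i=-1$, $v_i\ge0$ and $\bar\psi_i+\nu\bar u_i\ge K\varepsilon$. Where $\chi_i<1$ and $\Psi_i<0$, all signs are reversed. Since $\gamma=\varepsilon^3$ and $\varepsilon$ is small, every state $p$ satisfies

$$I'(\bar u;p,\bar\psi)v''\ge c\varepsilon\sum_i\int_{\Omega_T\setminus N_i}|v_i|. \tag{6.2}$$

The control $\bar u+v'$ is admissible, so $I'(\bar u;\bar p,\bar\psi)v'\ge0$. For $p=G(u)$, it follows from (2.4), (5.1) and (5.3) that

$$I'(\bar u;p,\bar\psi)v'\ge\int(p-\bar p)\big[(\bar\psi+\nu\bar u)\cdot v'+\kappa\gamma\,\mathrm D\bar u\cdot\mathrm Dv\big]\ge-C\omega\|v\|_*^2.$$

Inserting both bounds into the exact formula (2.7), we obtain

$$\hat J(u)-\hat J(\bar u)\ge\frac12\mathcal Q_p(v)+c\varepsilon\sum_i\int_{\Omega_T\setminus N_i}|v_i|-C\omega\|v\|_*^2.$$

Since $|v_i|\ge v_i^2/2$, inequality (5.2) gives (6.1) when $\gamma_0$ is small.

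*Step 2: The second derivative.* Let $z$ solve (2.1) with $B=B[\bar u]$, $g=\bar pMv$ and $z_0=0$. By (P1), $\|z\|_{2+4/n}\le C\|v\|_2$. For bounded $v$, (P1) also gives $G(\bar u+sv)=\bar p+sz+O(s^2)$ uniformly. Thus (2.7) yields

$$\hat J''(\bar u)v^2=\mathcal Q_{\bar p}(v)+2\int z\big[(\bar\psi+\nu\bar u)\cdot v+\kappa\gamma\,\mathrm D\bar u\cdot\mathrm Dv\big]. \tag{6.3}$$

Since $\bar\psi$ and $\mathrm D\bar u$ are bounded, both derivatives extend continuously to $H^1(\Omega_T)^m$.

Taking $p=\bar p$ in (6.2) shows that

$$\hat J'(\bar u)v\ge c\varepsilon\sum_i\int_{\Omega_T\setminus N_i}|v_i|$$

for all feasible directions, and hence on their closure. If $v\in C_{\bar u}$, then $v_i$ therefore vanishes outside $N_i$. By (5.2), the first term in (6.3) is at least $c\|v\|_*^2$. By (5.1) and (5.3), the second is at most $C\omega\|v\|_*^2$ in modulus. □

## 7. Brockett's trade-off between attention and performance

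In this section, $\nu=0$ and the data are regular. Put $\Psi=\Psi^0$ and $V_0=\int_\Omega p_0\,q^0(0)$. By (3.3),

$$\hat J(u)=V_0+L(u)+\frac\gamma2A(u),\qquad L(u):=\sum_i\int G(u)\big(|\Psi_i|+\Psi_iu_i\big)\ge0. \tag{7.1}$$

Thus $L(u)$ is the loss of performance relative to the bang-bang control $u^*_i=-\operatorname{sgn}\Psi_i$, which is the unique optimal control when attention is free.

Let $p^*=G(u^*)$. The switching surfaces $\Sigma_i=\{y\in\Omega_T:\Psi_i(y)=0\}$ are $C^1$ hypersurfaces of finite area. Define

$$S=\sum_{i=1}^m\int_{\Sigma_i}(p^*)^{(1+2\kappa)/3}\,|\mathrm D\Psi_i|^{1/3}\,\mathrm d\mathcal H^n,\qquad c_*=\frac{3^{5/3}}5. \tag{7.2}$$

**Theorem 7.1.** *Let $\nu=0$ and let the data be regular. As $\gamma\to0$, the minimizer $u_\gamma$ of $\hat J$ satisfies*

$$\hat J(u_\gamma)=V_0+\big(c_*S+o(1)\big)\gamma^{2/3}, \tag{7.3}$$

$$L(u_\gamma)=\big(\tfrac13c_*S+o(1)\big)\gamma^{2/3},\qquad A(u_\gamma)=\big(\tfrac43c_*S+o(1)\big)\gamma^{-1/3}. \tag{7.4}$$

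*Moreover,*

$$\lim_{A_0\to\infty}A_0^2\,\inf\big\{L(u):u\in U^H_{\rm ad},\ A(u)\le A_0\big\}=\frac{144}{125}\,S^3. \tag{7.5}$$

*Proof.* If $S=0$, all $\Sigma_i$ are empty and $u^*$ is constant. The assertions then follow by comparison with $u^*$. Let $S>0$. We use the slicing and profile method from the theory of phase transitions [24].

*Step 1: The profile.* Define

$$\Theta(s)=\frac{s^3}6-\frac{3^{2/3}}2s\quad\text{for }|s|\le3^{1/3},\qquad\Theta(s)=-\operatorname{sgn}s\quad\text{otherwise}.$$

Then $\Theta\in C^{1,1}$, and $(s-\Theta'')(w-\Theta)\ge0$ for all $w\in[-1,1]$. Direct integration gives

$$\int_{\mathbb R}(|s|+s\Theta)\,\mathrm ds=\frac{3^{2/3}}5,\qquad\frac12\int_{\mathbb R}\Theta'^2\,\mathrm ds=\frac{2\cdot3^{2/3}}5.$$

By convexity and scaling, for $\mu,\sigma>0$ and on any interval containing $\{|s|\le(3\sigma/\mu)^{1/3}\}$,

$$\min_{|w|\le1}\int\Big(\mu(|s|+sw)+\frac\sigma2w'^2\Big)\mathrm ds=c_*\mu^{1/3}\sigma^{2/3}. \tag{7.6}$$

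The minimum is attained at $w(s)=\Theta((\mu/\sigma)^{1/3}s)$.

*Step 2: Freezing the density.* For $O\subset\Omega_T$, put

$$\mathcal E_i(w;O)=\int_Op^*\big(|\Psi_i|+\Psi_iw\big)+\frac\gamma2\int_O(p^*)^\kappa|\mathrm Dw|^2.$$

Suppose that admissible controls $w^\gamma$ converge to $u^*$ almost everywhere. Then $G(w^\gamma)/p^*\to1$ uniformly by Lemma 2.1. All integrands in (7.1) are non-negative, so

$$\hat J(w^\gamma)-V_0=(1+o(1))\sum_i\mathcal E_i(w^\gamma_i;\Omega_T)+O(\gamma).$$

By (5.1), this applies to $u_\gamma$. We can therefore work with one component at a time. We drop the index $i$ and write $S'$ for its contribution to $S$.

*Step 3: The lower bound.* Fix a small $\eta>0$. By the Besicovitch covering theorem, there are finitely many disjoint open balls $O_j\Subset\Omega_T$ centred on $\Sigma$, and smaller concentric balls $O'_j$, such that

$$\mathcal H^n\Big(\Sigma\setminus\bigcup_jO'_j\Big)\le\eta,\qquad|p^*-p_j|\le\eta p_j\ \text{ and }\ |\mathrm D\Psi-\lambda_je_j|\le\eta\lambda_j\ \text{ on }O_j.$$

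Here $p_j,\lambda_j>0$ are constants and $e_j$ is a unit vector.

On each chord of $O_j$ parallel to $e_j$, the function $\Psi$ has at most one zero $s_0$. If there is one, then $\Psi=(1+O(\eta))\lambda_j(s-s_0)$ on that chord. The chords with a zero project onto a set of measure $(1+O(\eta))\mathcal H^n(\Sigma\cap O_j)$. Put

$$S_j=(p_j\lambda_j)^{1/3}p_j^{2\kappa/3}\,\mathcal H^n(\Sigma\cap O_j).$$

Applying (7.6) on these chords and using Fatou's lemma, we find

$$\liminf_{\gamma\to0}\varepsilon^{-2}\mathcal E(u_\gamma;O_j)\ge(1-C\eta)\,c_*S_j.$$

Since $|\sum_jS_j-S'|\le C\eta$, the lower bound in (7.3) follows.

*Step 4: The upper bound.* Choose $\chi_j\in C_c^\infty(O_j;[0,1])$ with $\chi_j=1$ on $O'_j$, and put

$$w_j=\Theta\Big(\frac{(p_j^{1-\kappa}\lambda_j)^{1/3}}{\varepsilon\lambda_j}\,\Psi\Big).$$

For small $\varepsilon$, every chord that meets $\operatorname{supp}\chi_j\cap\{|w_j|<1\}$ contains a zero of $\Psi$. Using $\Psi/\lambda_j$ as the variable on these chords gives

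$$\mathcal E(w_j;\operatorname{supp}\chi_j)\le(1+C\eta)\,c_*S_j\,\varepsilon^2.$$

On the remaining set $O=\Omega_T\setminus\bigcup_jO'_j$, we use the normalized mollification

$$w_0=\frac{\varrho_\varepsilon*(u^*\mathbf 1_{\Omega_T})}{\varrho_\varepsilon*\mathbf 1_{\Omega_T}},$$

where $\varrho_\varepsilon$ is a standard mollifier. It satisfies $|w_0|\le1$ and $|\mathrm Dw_0|\le C/\varepsilon$. Also, $|\Psi|\le C\varepsilon$ wherever $w_0\ne u^*$. Its energy density at $y$ is therefore bounded by

$$C\varepsilon\big(|w_0-u^*|+\varepsilon|\mathrm Dw_0|\big)(y)\le C\varepsilon^{-n}\int_{\mathbb B_\varepsilon(y)}|u^*(y')-u^*(y)|\,\mathrm dy'.$$

The function $u^*$ lies in $BV(\Omega_T)$, and its variation measure is $2\mathcal H^n$ restricted to $\Sigma$. It has a $BV$ extension to $\mathbb R^{n+1}$ whose variation does not charge $\partial\Omega_T$ [1, Prop. 3.21]. The $L^1$ translation estimate for $BV$ functions now gives

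$$\limsup_{\gamma\to0}\varepsilon^{-2}\mathcal E(w_0;O)\le C\,\mathcal H^n(\Sigma\cap O)\le C\eta.$$

Set $w=\sum_j\chi_jw_j+(1-\sum_j\chi_j)w_0$. Then $|w|\le1$, and $w\to u^*$ almost everywhere. For fixed $\eta$, the terms $(w_j-w_0)\mathrm D\chi_j$ are bounded and supported in a set of measure $O(\varepsilon)$. Including cross terms, they contribute $O(\gamma)$ to the energy. By convexity,

$$\limsup_{\gamma\to0}\varepsilon^{-2}\mathcal E(w;\Omega_T)\le c_*S'+C\eta.$$

Letting $\eta\to0$ proves (7.3).

*Step 5: The Pareto frontier.* Put $V(\gamma)=L(u_\gamma)+\frac\gamma2A(u_\gamma)$. By minimality,

$$V(s\gamma)-V(\gamma)\le\tfrac12(s-1)\gamma A(u_\gamma),\qquad s>0.$$

Divide by $\gamma^{2/3}$, use (7.3), and let $s\to1$ from both sides. This gives the formula for $A(u_\gamma)$ in (7.4), and the one for $L(u_\gamma)$ follows.

Finally, put $\gamma_\pm=(1\pm\eta)\big(4c_*S/(3A_0)\big)^3$. For large $A_0$, we have $A(u_{\gamma_+})\le A_0\le A(u_{\gamma_-})$. Any control with $A(u)\le A(u_{\gamma_-})$ satisfies $L(u)\ge L(u_{\gamma_-})$. Hence the infimum in (7.5) lies between $L(u_{\gamma_-})$ and $L(u_{\gamma_+})$. Letting $A_0\to\infty$ and then $\eta\to0$ gives the limit $\frac{16}{27}c_*^3S^3=\frac{144}{125}S^3$. □

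## 8. An example of non-uniqueness

For $\kappa=0$, the integral (7.2) is strictly concave in the density. If part of the control is left undetermined by the performance criterion, it can therefore save attention by concentrating the ensemble. In this section, we use this effect to break a symmetry.

Let $\Omega\subset\mathbb R^2$ be the unit disc, and take

$$T=2,\quad m=1,\quad\kappa=0,\quad a=\mathrm{Id},\quad b=0,\quad M=x^\perp=(-x_2,x_1)^\top,\quad p_0=1/\pi,\quad\beta=0.$$

Fix $\tilde\alpha\in C_c^\infty(]0,1[)$ that is positive on $]\frac13,\frac23[$, non-positive elsewhere, and affine with slopes $1$ and $-1$ near $\frac13$ and $\frac23$, respectively. For $k\in\mathbb N$, put

$$\alpha_k(t)=\frac1k\sum_{j=0}^{k-1}\tilde\alpha\big(k(t-1)-j\big).$$

These functions are smooth, and bounded in $C^1$ uniformly in $k$.

**Theorem 8.1.** *There is $c_0>0$ such that the following holds for every $k\in\mathbb N$. If $\alpha=\alpha_k$, $0<\varepsilon\le c_0/k$ and $0\le\nu\le c_0k\varepsilon^2$, then $\hat J$ has a continuum of global minimizers on $U^H_{\rm ad}$. It also has a stationary control that is not a global minimizer.*

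*Proof.* Put $V_0=-\int_0^2|\alpha_k|\,\mathrm dt$. Since the states are PDFs,

$$\hat J(u)-V_0=\int G(u)\Big(|\alpha_k|+\alpha_ku+\frac\nu2u^2\Big)+\frac\gamma2\|u\|^2_{H^1}.$$

Let $t_1,\dots,t_{2k}$ be the points where $\alpha_k$ changes sign. Constants below are independent of $k$.

*Step 1: Invariant controls.* If $u$ is invariant under rotations, then $G(u)=1/\pi$. For small $c_0$, we can apply (7.6) in the time variable near each $t_j$. This gives

$$\hat J(u)-V_0\ge2k\,c_*\pi^{2/3}\varepsilon^2. \tag{8.1}$$

*Step 2: A non-uniform density.* Let $\phi$ be a non-radial Neumann eigenfunction of $-\Delta$ with eigenvalue $\mu>0$, and let $\mathsf R_s$ be the rotation by the angle $s$. The function $\zeta(t,x)=e^{-\mu(1-t)}\phi(\mathsf R_{1-t}x)$ has mean zero in $x$ and solves $\partial_t\zeta+\Delta\zeta+x^\perp\cdot\nabla\zeta=0$.

Choose a nonzero $\chi\in C_c^\infty(]0,1[\,\times\Omega;[0,1])$ supported where $x^\perp\cdot\nabla\zeta>0$. Put $u^*=-1$ where $\alpha_k>0$ and $u^*=1-\chi$ elsewhere, and let $p^*=G(u^*)$. Then $|\alpha_k|+\alpha_ku^*=0$. Testing the FP equation with $\zeta$ gives

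$$\int_\Omega p^*(1)\,\phi=-\int p^*\chi\,x^\perp\cdot\nabla\zeta<0.$$

Thus $p^*(1)$ is not constant. It is independent of $k$, and it is smooth because $\chi$ vanishes near $t=1$.

For $t\ge1$, the control does not depend on $x$, so $p^*(t)$ is a rotated copy of $P_{t-1}p^*(1)$. The heat semigroup is injective, so this function is never constant. Jensen's inequality and compactness give an $\eta>0$, independent of $k$, with

$$\int_\Omega p^*(t)^{1/3}\,\mathrm dx\le(1-\eta)\pi^{2/3},\qquad1\le t\le2.$$

Moreover, $p^*$ is Lipschitz continuous on $[1,2]\times\overline\Omega$, uniformly in $k$.

*Step 3: A better control.* On the strips $|t-t_j|\le C\varepsilon$, replace $u^*$ by

$$u(t,x)=\Theta\big(\alpha_k'(t_j)\,p^*(t_j,x)^{1/3}\,(t-t_j)/\varepsilon\big),$$

and put $u=u^*$ elsewhere. Then $u\in U^H_{\rm ad}$, $|\nabla u|\le C$ and $\|u-u^*\|_r\le C(k\varepsilon)^{1/r}$. By Lemma 2.1, on the $j$-th strip,

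$$G(u)\le\big(1+C(k\varepsilon)^{1/r}\big)\,p^*(t_j,x).$$

Using (7.6), we obtain

$$\hat J(u)-V_0\le\big(1+C(k\varepsilon)^{1/r}\big)(1-\eta)\,2k\,c_*\pi^{2/3}\varepsilon^2+C\varepsilon^3+\nu.$$

For small $c_0$, this is strictly less than the right-hand side of (8.1).

*Step 4: Conclusion.* A global minimizer exists by weak compactness in $H^1$ and (2.4). By Steps 1 and 3, it is not invariant under rotations. Since $\hat J$ is invariant, its rotations form a continuum of global minimizers.

Let $w$ be the unique minimizer of $I(\cdot\,;1/\pi,\alpha_k)$. Averaging in $x$ does not increase this functional, so $w$ depends only on $t$. Hence $G(w)=1/\pi$ and $\psi_w=\alpha_k$. Thus $w$ is stationary. It is invariant under rotations, so it is not a global minimizer. □

**Remark 8.2.** The case $k=1$, $\nu=0$ shows that regularity cannot be omitted from (C2), even for smooth data. The choice $\varepsilon=c_0/k$, $\nu=c_0^2\varepsilon$ gives non-uniqueness at $\gamma=c_0^{-6}\nu^3$, with $\nu\to0$ and $\alpha$ bounded in $C^1$. For $\kappa=0$ and small $\nu$, condition (C1) is therefore optimal, up to the value of $\gamma_0$, among conditions that are uniform on $C^1$-bounded sets of costs.

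## 9. Conclusion

For smooth, uniformly parabolic FP ensemble control problems with a positive initial density, we proved that under (C1) or (C2) the first-order optimality system characterizes the unique global minimizer. The second-order sufficient condition then holds automatically, and the minimizer can be computed by policy iteration from any admissible control. For generic affine running costs, we determined the trade-off between attention and performance to leading order, including its constant.

These results hold for both the $H^1$-cost and Brockett's averaged cost. The sharpness of the uniqueness conditions was shown only for the $H^1$-cost. The optimal threshold for the averaged cost, and the trade-off for non-regular data, are not settled here.
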